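\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathsf T}
\newcommand{\Er}{E_{\mathrm{run}}}

\title{A Short Proof of the Prediction Bound for\\ Coupled Neural Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Zhang, Zou and Zhang (2026) analyze temporal-difference (TD) learning with finite two-layer ReLU critics on a family of horizon-$H$ MDPs with hidden quadratic structure in dimension $d$. Their main theorem bounds the uniform prediction error after $K$ coupled updates by $\exp[-\Omega(K/(Hd))]$ plus sampling and width terms, modulo a constant at each stage. We give a short, self-contained proof of this theorem at full strength. One perturbation inequality for a single neuron accounts for the finite width, a completed square controls the accumulation of errors, and one induction gives boundedness and convergence together. The only concentration tool is the scalar Bernstein inequality. The proof does not use the axial symmetry assumed in the original theorem, so the bound extends to arbitrary bounded trace-free quadratic features.
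\end{abstract}

\section{Introduction}

In temporal-difference (TD) learning \citep{sutton}, a critic is trained on targets computed from its own earlier predictions. If the targets are refreshed after every gradient step, no stage of an episodic problem ever solves a fixed regression, and its errors pass to the stages before it.

\citet{lzzz} control this process for two-layer ReLU critics on a family of MDPs with signed actions. Their key result is Theorem~5.10, ``Prediction after multiple coupled TD updates.'' Its proof compares three trajectories: the network, a kernel recursion fed with the network's targets, and an ideal recursion fed with its own targets. The first comparison uses three finite-width estimates, vector concentration, and a spectral bound. The second uses an explicit form of the ideal recursion, which is available because one feature at each downstream stage is symmetric about an axis. We ask:
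\begin{center}
\emph{How much of this analysis does the prediction bound need?}
\end{center}

We prove the bound (Theorem~\ref{thm:main}) without invoking any result of that paper. There are three simplifications.
\begin{itemize}[leftmargin=*]
\item \textbf{One finite-width estimate.}
We perturb the weights and the inputs at once (Lemma~\ref{lem:kernel}) and integrate the gradient exactly along each step. Kernel drift and Taylor remainders then need no estimates of their own, and all sampling errors are scalar averages (Lemma~\ref{lem:step}).
\item \textbf{Stability by completing a square.}
An energy inequality for the summed errors replaces the spectral calculus (Lemma~\ref{lem:energy}).
\item \textbf{No ideal trajectory.}
We give stage $h$ an error allowance proportional to $2^{h-H}$. These allowances are summable, so the induction that proves convergence also keeps the critics bounded. This removes the ideal recursion, the comparison with it, and the axial integrals behind it.
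\end{itemize}

\paragraph{Notation.}
We use $[n]$ for $\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the supremum norm. A subscript $\nu$ marks the norm and inner product of $L^2(\nu)$. Throughout, $\tau=K/H$, $\eta=1/(2H)$, and $\sigma(s)=\max\{s,0\}$. Constants in $\mathcal O$ and $\Omega$ are universal.

\section{Related Work}

\paragraph{Neural TD and Q-learning convergence.}
\citet{cai} and \citet{xugu} analyze neural TD and Q-learning by linearizing at initialization. The closest work is \citet{lzzz}, which contains the only earlier proof of the theorem that we know. The model, the algorithm, and the form of the bound are theirs. We also keep three of their ideas: a kernel recursion driven by the actual targets, the cancellation of constants by the signed transition, and a bootstrap on the size of the critics. Their two theorems about a single initial update are separate statements, which we neither use nor reprove.

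\paragraph{Tangent kernels at finite width.}
The tangent kernel is due to \citet{jacot}, and its diagonalization by spherical harmonics is well known \citep{bietti}. Bounding gate changes by counting small preactivations is standard \citep{du}. \citet{xuzhu} prove uniform kernel concentration for streaming SGD and use kernels that mix two consecutive iterates; see also \citet{lai}. Averaging the Jacobian along a step appears in \citet{oymak}. Lemmas~\ref{lem:kernel} and~\ref{lem:step} combine these devices so that one inequality suffices.

\paragraph{Energy bounds for gradient methods.}
The completed square in Lemma~\ref{lem:energy} is the classical robustness argument for the least-mean-squares filter \citep{hassibi,sayed}. We apply it to summed function-space errors and read off a supremum-norm bound.

\section{Preliminaries}

\subsection{Data Model: Episodic MDPs with Quadratic Signals}\label{sec:model}
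Let $d\ge4$ and $H,D\ge2$. States lie on $\mathbb S_d=\{x\in\mathbb R^d:\|x\|=\sqrt d\}$, whose uniform law is $\mu$, and actions are $a\in\{-1,1\}$. We write $z=(x,a)$ and $\nu=\mu\otimes\operatorname{Unif}\{-1,1\}$. Let $\mathcal P$ be the space of functions $x\mapsto x^\top Cx$ with $C$ symmetric and trace-free. Since $\E_\mu XX^\top=I$, these functions have mean zero.

Each stage $h$ has unknown features $g_{h,1},\dots,g_{h,D-1}\in\mathcal P$ with $\|g_{h,i}\|_\infty\le1$. An episode starts from $\mu$ and is rewarded only at stage $H$:
\begin{equation}\label{eq:model}
r_H(x,a)=\frac12+\frac{a\,g_{H,1}(x)}{8D},\qquad
P_h(dx'\mid x,a)=\Bigl[1+\frac a{4D}\sum_{i<D}g_{h,i}(x)g_{h+1,i}(x')\Bigr]\mu(dx')\quad(h<H).
\end{equation}
The optimal values are $Q_H^\star=r_H$ and $Q_h^\star=P_h\max_aQ_{h+1}^\star(\cdot,a)$.

\citet{lzzz} take $g_{h,i}(x)=x^\top E_{h,i}x/d$ with Frobenius-orthonormal matrices $E_{h,i}$. For $h\ge2$ they also require $E_{h,1}$ to be \emph{axial}, that is, a positive multiple of $d\,vv^\top-I$ for a unit vector $v$. Their model is a special case of \eqref{eq:model} because $|x^\top Ex|\le d\|E\|_F$.

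\subsection{Neural Critic}
Every stage has its own network of even width $m$,
\[
Q_\theta(x,a)=o_a+\frac1{\sqrt m}\sum_{i=1}^mU_{a,i}\,\sigma(w_i^\top x).
\]
The parameter $\theta$ consists of the output biases $o_{\pm1}$ and the neurons $\omega_i=(w_i,U_{-1,i},U_{1,i})\in\mathbb R^{d+2}$. A \emph{random neuron} $\omega=(w,U)$ has $w$ uniform on the unit sphere and two independent uniform signs $U_{\pm1}$. Each network starts with zero biases, $m/2$ independent random neurons $(w,U)$, and their twins $(w,-U)$. Its initial output is therefore zero. Gradients use the convention $\sigma'(0)=0$.

\section{Temporal Difference Learning}\label{sec:algorithm}

Let $\theta_{h,j}$ be the stage-$h$ parameter after $j$ updates, and put $Q_{h,j}=Q_{\theta_{h,j}}$. Update $j\in[K]$ of Algorithm~1 in \citet{lzzz} has three parts.
\begin{enumerate}[leftmargin=*]
\item Run $n$ new independent episodes with uniform actions and store their $Hn$ transitions. Label a stage-$h$ transition from $Z_i$ to $X_i'$ by $Y_i=\max_aQ_{h+1,j-1}(X_i',a)$ if $h<H$, and by $Y_i=r_H(Z_i)$ if $h=H$.
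\item Sample $b$ of these transitions uniformly with replacement. Let $I_{h,j}$ be the multiset of sampled transitions from stage $h$.
\item With the labels held fixed, take a gradient step of size $1/2$ on half the mean squared error:
\begin{equation}\label{eq:sgd}
\theta_{h,j}=\theta_{h,j-1}+\frac1{2b}\sum_{i\in I_{h,j}}R_i\,\nabla Q_{\theta_{h,j-1}}(Z_i),
\qquad R_i=Y_i-Q_{h,j-1}(Z_i).
\end{equation}
\end{enumerate}
After these $Kn$ episodes the critics are frozen and the learner acts greedily.

The average of $P_h(\cdot\mid x,a)$ over the two actions is $\mu$. Hence, given the history before update $j$, the $n$ stored stage-$h$ transitions are i.i.d., with $Z_i\sim\nu$ and $\E[Y_i\mid Z_i]=f_{h,j}(Z_i)$, where
\[
f_{H,j}=r_H,\qquad f_{h,j}=P_h\max_aQ_{h+1,j-1}(\cdot,a)\quad(h<H).
\]

\section{Theoretical Analysis}

Put $\beta_d=\E_\mu|X_1|/2$ and $\lambda_2=2\beta_d^2/(d+1)$. This is the coefficient $\lambda_2$ of \citet{lzzz}; Lemma~\ref{lem:eigen} shows that it has order $1/d$. For $\delta\in(0,1)$, define
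\begin{align*}
\ell&=\log\frac{64H(K+1)m(1+4m\sqrt d)^{2d}}{\delta},\\
\varepsilon&=24(d+1)\tau\sqrt\ell\,\Bigl[\frac1{\sqrt n}+\sqrt{\frac{2H}b}+\frac{(d+1)(1+\tau)}{\sqrt m}\Bigr],
\qquad \Er=\bigl(1+\sqrt{2(d+1)\tau}\bigr)\varepsilon.
\end{align*}

\begin{condition}[Training budget]\label{cond:budget}
The parameters satisfy $K\ge H$ and $(1+\tau)\Er\le1/4$.
\end{condition}

\begin{theorem}[Uniform prediction under coupled TD updates]\label{thm:main}
Under Condition~\ref{cond:budget}, with probability at least $1-\delta$ there are constants $\gamma_1,\dots,\gamma_H\in[-1,1]$ such that, for every $h\in[H]$,
\begin{equation}\label{eq:main}
\|Q_{h,K}+\gamma_h-Q_h^\star\|_\infty\le2^{h-H-4}\exp\Bigl(-\frac{\lambda_2K}{8H}\Bigr)+\frac43\Er.
\end{equation}
The square of the right side bounds the mean squared error of $Q_{h,K}+\gamma_h$ under any test distribution.
\end{theorem}

\begin{remark}[The original theorem follows]
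The quantities $\ell$ and $\Er$ are exactly those in the training budget of \citet{lzzz}, which is stated at confidence $\delta/2$. Both inequalities of Condition~\ref{cond:budget} are among their hypotheses. We have $\ell=\mathcal O(d\log(md)+\log(HK/\delta))$, and since $\tau\ge1$, the right side of \eqref{eq:main} is at most
\[
\exp\Bigl(-\frac{\lambda_2K}{16H}\Bigr)
+\mathcal O\biggl(\frac{(d+1)K}H\sqrt{\frac{(d+1)K\ell}H}
\Bigl[\frac1{\sqrt n}+\sqrt{\frac Hb}+\frac{(d+1)(1+K/H)}{\sqrt m}\Bigr]\biggr).
\]
This is the bound of their Theorem~5.10, on its entire parameter range. Neither orthonormality nor axial symmetry of the features is needed.
\end{remark}

\section{Conclusion}
The prediction bound of \citet{lzzz} rests on three facts. While the critics are bounded, an SGD update is close to a kernel gradient step. Such steps are stable because the kernel is positive semidefinite. Finally, a Bellman backup shrinks errors in the action contrast by a factor of four. The last fact also keeps the critics bounded, so the noiseless dynamics never have to be computed.

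\appendix

\section{Proof Sketch of Theorem~\ref{thm:main}}

Let $\T$ be the integral operator of the tangent kernel. While all critics stay within $1$ of the constant $1/2$, each update equals $Q\mapsto Q+\eta\T(f_{h,j}-Q)$ up to an error $\varepsilon/K$. The exact recursion with the same targets then stays within $\Er$ of the network.

The error of the exact recursion has the form $c+a\,u(x)$ with $u\in\mathcal P$, and each update averages $c$ and $u$ with the corresponding parts of the target error. Up to multiples of $\Er$, the target for $u$ is at most a quarter of the next stage's $\|u\|_\infty$. So $u$ decays geometrically both in time and in the distance from stage $H$. The target for $c$ differs from the next stage's $c$ by at most that stage's $\|u\|_\infty$. Summing a geometric series bounds $c$, which keeps the critics in range.

\section{Formal Proofs}

\subsection{Technical Lemmas}

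Assume Condition~\ref{cond:budget} throughout. It gives $\varepsilon\le1/8$, and hence
\begin{equation}\label{eq:large}
\min\{n,\ b/H,\ m/(d\tau)^2\}\ge10^4\,\ell,\qquad \ell\ge8\log m\ge64.
\end{equation}

\paragraph{Concentration.}
Let $\bar\xi$ be the mean of $M$ independent copies of $\xi$, where $|\xi|\le B$ and $\E\xi^2\le v$. Bernstein's inequality \citep[Chapter~2]{blm} states that $\mathbb P(|\bar\xi-\E\xi|>s)\le2\exp(-Ms^2/(2v+2Bs/3))$. If $\mathbb P(\xi\ne0)\le p$ and $Mp\ge\ell$, then taking $v=pB^2$ gives
\begin{equation}\label{eq:bernstein}
|\bar\xi-\E\xi|\le2B\sqrt{p\ell/M}\qquad\text{except with probability }2e^{-\ell}.
\end{equation}
In every use below, $Mp\ge\ell$ follows from \eqref{eq:large}.

\paragraph{The net.}
By volume comparison, $\mathbb S_d$ has a $1/(2m)$-net of size at most $(1+4m\sqrt d)^d$. For $z=(x,a)$, let $\hat z=(\hat x,a)$, where $\hat x$ is the nearest net point and ties are broken in a fixed order. The number $N\ge2$ of possible values of $\hat z$ satisfies
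\begin{equation}\label{eq:union}
8HKN^2e^{-\ell}\le\delta.
\end{equation}

\paragraph{The tangent kernel.}
Let $e_{\pm1}$ be the coordinate vectors of $\mathbb R^2$. For a neuron $\omega=(w,U)$, put
\[
\psi(\omega,z)=\one\{w^\top x>0\}\bigl(U_ax,\ (w^\top x)e_a\bigr),
\quad\text{so that}\quad
\nabla Q_\theta(z)=\bigl(e_a,\ (m^{-1/2}\psi(\omega_i,z))_{i\le m}\bigr).
\]
With $\E_\omega$ denoting the mean over a random neuron, define
\[
k(z,z')=\one\{a=a'\}+\E_\omega\langle\psi(\omega,z),\psi(\omega,z')\rangle,
\qquad \T f(z)=\E_\nu[k(z,Z)f(Z)].
\]
A random neuron has $\|\psi\|^2\le2d$, so $|k|\le2d+1$.

\begin{lemma}[Two eigenspaces]\label{lem:eigen}
Let $\lambda_0=1+2\beta_d^2$. For $c\in\mathbb R$ and $u\in\mathcal P$, we have $\T(c+au)=\frac{\lambda_0}2c+\frac{\lambda_2}2au$. Moreover $(2\pi)^{-1/2}\le\beta_d\le1/2$, so $\lambda_0,\lambda_2\in(0,2]$.
\end{lemma}

\begin{lemma}[The kernel near initialization]\label{lem:kernel}
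Put $\rho=3\tau\sqrt{d/m}$ and $\kappa=9d^2(1+\tau)\sqrt{\ell/m}$. Let $\Theta_h$ be the convex set of stage-$h$ parameters in which every neuron is within $\rho$ of its initial value. Every such neuron satisfies $\|\psi\|\le2\sqrt d$. With probability at least $1-\delta/2$, for all $h$, all $\theta,\theta'\in\Theta_h$, and all $z,z'$,
\[
|\langle\nabla Q_\theta(z),\nabla Q_{\theta'}(z')\rangle-k(\hat z,\hat z')|\le\kappa,
\qquad |k(z,z')-k(\hat z,\hat z')|\le\kappa.
\]
\end{lemma}

\begin{lemma}[One update]\label{lem:step}
Call update $j$ \emph{regular} if $\|Q_{h,i}-\frac12\|_\infty\le1$ for all $h\in[H]$ and $0\le i<j$. With probability at least $1-\delta$, every regular update $j\in[K]$ satisfies, for all $h$,
\[
\|Q_{h,j}-Q_{h,j-1}-\eta\T(f_{h,j}-Q_{h,j-1})\|_\infty\le\varepsilon/K.
\]
\end{lemma}

\begin{lemma}[Accumulation of errors]\label{lem:energy}
Let $j\le K$. Suppose bounded measurable functions satisfy $Q_0=q_0$ and, for $i\in[j]$,
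\[
\|Q_i-Q_{i-1}-\eta\T(f_i-Q_{i-1})\|_\infty\le\varepsilon/K,
\qquad q_i=q_{i-1}+\eta\T(f_i-q_{i-1}).
\]
Then $\|Q_j-q_j\|_\infty\le\Er$.
\end{lemma}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:step}. Put $p_h=2^{h-H-4}$, so that $p_{h+1}=2p_h$ and $p_H=1/16$.

\medskip\noindent\textbf{Step 1: one Bellman backup.}
Let $h<H$, and suppose $\|v-c\|_\infty\le s$ for a constant $c$. The features have mean zero, so \eqref{eq:model} gives $P_hv=c'+au'$ with $c'=\E_\mu v$ and $u'=\frac1{4D}\sum_{i<D}\E_\mu[g_{h+1,i}(v-c)]\,g_{h,i}\in\mathcal P$. Hence
\begin{equation}\label{eq:backup}
|c'-c|\le s,\qquad\|u'\|_\infty\le s/4.
\end{equation}
Applying this backward from $r_H$ shows that $Q_h^\star=c_h^\star+au_h^\star$ with $u_h^\star\in\mathcal P$ and $\|u_h^\star\|_\infty\le p_h$. Also $Q_h^\star$ arises from $r_H$ by maxima and averages, so $\|Q_h^\star-\frac12\|_\infty\le\frac1{16}$ and $|c_h^\star|\le\frac9{16}$.

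\medskip\noindent\textbf{Step 2: the invariant.}
Define $q_{h,0}=0$ and $q_{h,j}=q_{h,j-1}+\eta\T(f_{h,j}-q_{h,j-1})$. By Step~1 we can write $f_{h,j}-Q_h^\star=c'_{h,j}+au'_{h,j}$ with $u'_{h,j}\in\mathcal P$. Lemma~\ref{lem:eigen} then gives $q_{h,j}-Q_h^\star=c_{h,j}+au_{h,j}$, where
\begin{equation}\label{eq:average}
c_{h,j}=(1-\eta_0)c_{h,j-1}+\eta_0c'_{h,j},\qquad
u_{h,j}=(1-\eta_2)u_{h,j-1}+\eta_2u'_{h,j},
\end{equation}
and $\eta_0=\eta\lambda_0/2$ and $\eta_2=\eta\lambda_2/2$ lie in $(0,\eta]$. Put $\vartheta=1-\eta_2/2=1-\lambda_2/(8H)$. We claim that, for all $h\in[H]$ and $0\le j\le K$,
\begin{equation}\label{eq:invariant}
\begin{gathered}
\|Q_{h,j}-q_{h,j}\|_\infty\le\Er,\qquad
\|u_{h,j}\|_\infty\le p_h\vartheta^j+\tfrac13\Er,\\
|c_{h,j}|\le C_{h,j}:=\tfrac{11}{16}-2p_h+\tfrac43j\eta\Er.
\end{gathered}
\end{equation}
Add these three bounds to $\|Q_h^\star-\frac12\|_\infty\le\frac1{16}$, and use $j\eta\le\tau/2$ and $\tau\ge1$. This shows that \eqref{eq:invariant} implies
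\begin{equation}\label{eq:bounded}
\|Q_{h,j}-\tfrac12\|_\infty\le\tfrac34+\tfrac{4+2\tau}3\Er\le\tfrac34+(1+\tau)\Er\le1.
\end{equation}

\medskip\noindent\textbf{Step 3: induction.}
Step~1 gives \eqref{eq:invariant} at $j=0$. Suppose it holds at all indices below $j$. By \eqref{eq:bounded}, updates $1,\dots,j$ are regular, so Lemmas~\ref{lem:step} and~\ref{lem:energy} give the first bound at $j$.

For $h<H$, we have $f_{h,j}-Q_h^\star=P_hv$ with $v=\max_aQ_{h+1,j-1}(\cdot,a)-\max_aQ_{h+1}^\star(\cdot,a)$. The maximum is $1$-Lipschitz and commutes with adding a constant, so
\[
\|v-c_{h+1,j-1}\|_\infty\le\|u_{h+1,j-1}\|_\infty+\Er\le2p_h\vartheta^{j-1}+\tfrac43\Er.
\]
By \eqref{eq:backup},
\[
\|u'_{h,j}\|_\infty\le\tfrac12p_h\vartheta^{j-1}+\tfrac13\Er,\qquad
|c'_{h,j}|\le C_{h+1,j-1}+2p_h+\tfrac43\Er=C_{h,j-1}+\tfrac43\Er.
\]
The final bounds also hold at $h=H$, where $c'_{H,j}$ and $u'_{H,j}$ vanish. Substituting them in \eqref{eq:average} gives the other two bounds in \eqref{eq:invariant}.

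Finally, take $\gamma_h=-c_{h,K}$. Then $|\gamma_h|\le C_{h,K}\le1$ and
\[
\|Q_{h,K}+\gamma_h-Q_h^\star\|_\infty\le\|u_{h,K}\|_\infty+\Er\le p_he^{-\lambda_2K/(8H)}+\tfrac43\Er.
\]
Squaring and integrating gives the statement about test distributions.
\end{proof}

\subsection{Proofs of the Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:eigen}]
Let $u(x)=x^\top Cx$ and $f=c+au$. Write a standard Gaussian vector as $G=rX$, with $X\sim\mu$ independent of $r=\|G\|/\sqrt d$. Then $\beta_d\E r=\E\sigma(G_1)=(2\pi)^{-1/2}$. The bounds on $\beta_d$ follow from $\E r\le1$ and $\E|X_1|\le1$.

For a unit vector $w$, expand $u(G)$ in an orthonormal basis that starts with $w$. Since $\operatorname{tr}C=0$,
\[
\E[u(G)\sigma(w^\top G)]=w^\top Cw\;\E[(G_1^2-1)\sigma(G_1)]=w^\top Cw\;\E\sigma(G_1)=w^\top Cw\;\beta_d\E r.
\]
The left side equals $\E r^3\,\E_\mu[u(X)\sigma(w^\top X)]$, and the moments of the chi distribution give $\E r^3=\frac{d+1}d\E r$. By homogeneity, $F_a(w):=\E_\mu[f(X,a)\sigma(w^\top X)]$ therefore satisfies
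\[
\|w\|F_a(w)=w^\top M_aw,\qquad M_a=\beta_d\bigl(cI+\tfrac d{d+1}aC\bigr).
\]
Differentiating at a unit vector gives $F_a(w)w+\nabla F_a(w)=2M_aw$, where $\nabla F_a(w)=\E_\mu[f(X,a)\one\{w^\top X>0\}X]$. Since $\E U_aU_{a'}=\one\{a=a'\}$, the definition of $k$ yields
\[
2\T f(x,a)=c+\E_w\bigl[\one\{w^\top x>0\}\,x^\top\bigl(F_a(w)w+\nabla F_a(w)\bigr)\bigr]
=c+2x^\top M_a\,\E_w[\one\{w^\top x>0\}w].
\]
The last expectation is parallel to $x$ by symmetry and has inner product $\beta_d$ with $x$, so it equals $\beta_dx/d$. Hence $2\T f=\lambda_0c+\lambda_2au$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
\textbf{Step 1: one neuron.}
Apart from its gate $\one\{w^\top x>0\}$, the vector $\psi(\omega,z)$ is bilinear in $(\omega,x)$, with norm at most $\|\omega\|\|x\|$. Let $\omega$ be an initial neuron and let $\|\omega'-\omega\|\le\rho$. We have $\|\omega\|=\sqrt3$, and $\rho\le1/4$ by \eqref{eq:large}, so $\|\psi(\omega',z)\|\le2\sqrt d$.

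Put $t=4d\tau/\sqrt m$. Passing from $(\omega,\hat z)$ to $(\omega',z)$ changes both the preactivation and the bilinear factor by at most $\rho\sqrt d+1/m\le t$. If $|w^\top\hat x|>t$, the gate is unchanged, and so $\|\psi(\omega',z)-\psi(\omega,\hat z)\|\le t$. Define
\[
\xi(\omega)=\langle\psi(\omega,\hat z),\psi(\omega,\hat z')\rangle,\qquad
\chi(\omega)=\one\{|w^\top\hat x|\le t\ \text{ or }\ |w^\top\hat x'|\le t\}.
\]
For all $\omega',\omega''$ within $\rho$ of $\omega$, we obtain
\begin{equation}\label{eq:neuron}
|\langle\psi(\omega',z),\psi(\omega'',z')\rangle-\xi(\omega)|\le4\sqrt d\,t+8d\,\chi(\omega).
\end{equation}

\medskip\noindent\textbf{Step 2: averaging.}
For a random neuron, $w^\top\hat x$ has density
\[
\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma((d-1)/2)}\,(1-s^2/d)^{(d-3)/2}\le\frac1{\sqrt{2\pi}}<\frac12
\qquad(|s|\le\sqrt d),
\]
since $\Gamma(y+\frac12)\le\sqrt y\,\Gamma(y)$ by log-convexity. Thus $\E\chi\le2t$, and the right side of \eqref{eq:neuron} has mean at most $18dt$. Taking expectations with $\omega'=\omega''=\omega$ gives $|k(z,z')-k(\hat z,\hat z')|\le18dt$.

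The functions $\xi$ and $\chi$ take equal values on twins, and $|\xi|\le2d$. Apply \eqref{eq:bernstein} to both, with $M=m/2$ and $p=1$, for every stage and each of the $N^2$ pairs $(\hat z,\hat z')$. By \eqref{eq:union}, the total failure probability is at most $4HN^2e^{-\ell}\le\delta/2$. On the remaining event, averaging \eqref{eq:neuron} over the $m$ neurons gives
\[
|\langle\nabla Q_\theta(z),\nabla Q_{\theta'}(z')\rangle-k(\hat z,\hat z')|
\le18dt+(4d+16d)\sqrt{2\ell/m}\le\kappa.
\]
The last inequality uses $\sqrt\ell\ge8$ and $20\sqrt2\le9d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\textbf{Step 1: sampling.}
Whether update $j$ is regular is decided before its episodes are drawn. Condition on a history for which it is, and fix $h$. Predictions and labels are within $1$ of $1/2$, so $|R_i|\le2$.

Each of the $b$ replay draws comes from stage $h$ with probability $p=1/H$. Applying \eqref{eq:bernstein} to the indicator of this event, and using \eqref{eq:large}, gives
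\begin{equation}\label{eq:mass}
\frac1{2b}\sum_{i\in I_{h,j}}|R_i|\le\frac{|I_{h,j}|}b\le\frac1H+2\sqrt{\frac\ell{Hb}}\le3\eta.
\end{equation}
Now fix $\hat z$. Assign the value $R_ik(\hat z,\hat Z_i)$ to each stage-$h$ transition, and zero to the other transitions. These values are bounded by $4(d+1)$. Apply \eqref{eq:bernstein} to the $b$ replay draws given the stored transitions, with $p=1/H$, and then to the $n$ stored stage-$h$ transitions, with $p=1$. The result is
\begin{equation}\label{eq:sampling}
\Bigl|\frac1{2b}\sum_{i\in I_{h,j}}R_ik(\hat z,\hat Z_i)-\eta\,\E[R\,k(\hat z,\hat Z)]\Bigr|
\le8\eta(d+1)\Bigl(\sqrt{\frac{H\ell}b}+\sqrt{\frac\ell n}\Bigr),
\end{equation}
where $(Z,R)$ comes from a fresh stage-$h$ transition.

Average over histories and take a union bound over $h$, $j$ and $\hat z$. The probability that some regular update violates \eqref{eq:mass} or \eqref{eq:sampling} is at most $2HK(2N+1)e^{-\ell}\le\delta/2$. Exclude this event and the failure event of Lemma~\ref{lem:kernel}.

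\medskip\noindent\textbf{Step 2: the exact increment.}
Let update $j$ be regular. All earlier updates are then regular too. By \eqref{eq:sgd} and \eqref{eq:mass}, a regular update that starts in $\Theta_h$ moves each neuron by at most $3\eta\cdot2\sqrt{d/m}=\rho/K$. By induction, $\theta_{h,0},\dots,\theta_{h,j}\in\Theta_h$. The segment $\theta(s)=(1-s)\theta_{h,j-1}+s\theta_{h,j}$, $0\le s\le1$, therefore lies in $\Theta_h$.

Fix $z$. Each preactivation is affine in $s$. Either it has at most one zero, or it vanishes identically, and then so do that neuron's output and gradient. The chain rule thus holds at all but finitely many $s$, and \eqref{eq:sgd} gives
\[
Q_{h,j}(z)-Q_{h,j-1}(z)=\frac1{2b}\sum_{i\in I_{h,j}}R_i\int_0^1\langle\nabla Q_{\theta(s)}(z),\nabla Q_{\theta(0)}(Z_i)\rangle\,ds.
\]
Replace each inner product by $k(\hat z,\hat Z_i)$. By Lemma~\ref{lem:kernel} and \eqref{eq:mass}, this costs at most $3\eta\kappa$. Next apply \eqref{eq:sampling}. Finally replace $k(\hat z,\hat Z)$ by $k(z,Z)$, at a cost of at most $2\eta\kappa$. What remains is $\eta\,\E[R\,k(z,Z)]=\eta\T(f_{h,j}-Q_{h,j-1})(z)$, and the total error is at most
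\[
\eta\sqrt\ell\,\Bigl[\frac{45d^2(1+\tau)}{\sqrt m}+8(d+1)\Bigl(\sqrt{\frac Hb}+\frac1{\sqrt n}\Bigr)\Bigr].
\]
This is at most $\varepsilon/K$, because $24\tau/K=48\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
\textbf{Step 1: two bounds on $\T$.}
Let $\phi(z)=(e_a,\psi(\omega,z))$ for a random neuron $\omega$. For bounded $f$, let $v_f=\E_\nu[f(Z)\phi(Z)]$. Then $\T f(z)=\E_\omega\langle\phi(z),v_f\rangle$ and $\langle f,\T f\rangle_\nu=\E_\omega\|v_f\|^2$. Cauchy--Schwarz gives
\begin{equation}\label{eq:operator}
\|\T f\|_\infty^2\le(2d+1)\langle f,\T f\rangle_\nu,\qquad
\langle f,\T f\rangle_\nu\le3\|f\|_\nu^2.
\end{equation}
The first bound uses $\|\phi\|^2\le2d+1$. For the second, split $\phi$ into its bias, hidden-weight and head blocks. Since $\E_\mu XX^\top=I$, each block has second moment at most $1$ under $\nu$ in every unit direction. Each of the three blocks of $v_f$ therefore has norm at most $\|f\|_\nu$.

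\medskip\noindent\textbf{Step 2: the energy inequality.}
Put $\Delta_i=Q_i-q_i$ and $S_i=\eta(\Delta_0+\dots+\Delta_{i-1})$, with $S_0=0$. Subtract the two recursions, so that the targets cancel, and sum over the steps. This gives
\[
\|\Delta_i+\T S_i\|_\infty\le\varepsilon\qquad(0\le i\le j).
\]
Since $\T$ is symmetric and $3\eta\le1$, the second bound in \eqref{eq:operator} gives
\[
\langle S_{i+1},\T S_{i+1}\rangle_\nu-\langle S_i,\T S_i\rangle_\nu
\le2\eta\langle\Delta_i,\T S_i\rangle_\nu+\eta\|\Delta_i\|_\nu^2
\le\eta\|\Delta_i+\T S_i\|_\nu^2\le\eta\varepsilon^2.
\]
Hence $\langle S_j,\T S_j\rangle_\nu\le K\eta\varepsilon^2=\tau\varepsilon^2/2$. By the first bound in \eqref{eq:operator},
\[
\|\Delta_j\|_\infty\le\varepsilon+\|\T S_j\|_\infty\le\bigl(1+\sqrt{(d+1)\tau}\bigr)\varepsilon\le\Er.\qedhere
\]
\end{proof}

\end{document}
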